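\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{Lem}{Lemma}
\newtheorem{Con}{Condition}
\newtheorem{Mth}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Transfer learning of tensor Gaussian graphs from many small domains: a sharp logarithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Existing transfer learning methods for tensor Gaussian graphical models (GGMs) help when the auxiliary precision matrices are numerically close to that of the target. Often, however, related studies share only the graph, and each of them is small. In this paper, we determine how many such domains are needed to recover the graph, assuming neither similarity nor separability. Let $d$ bound the neighborhood size, let the covariance eigenvalues lie in $[1,L]$, and put $\rho=(\sqrt L-1)/(\sqrt L+1)$. With $n\geqslant2$ samples per domain and polynomially weak edges, the logarithm of the required number of domains (for tensors, of fibers) is $1+d\rho^n$ up to polylogarithmic factors in $d$. This gives a sharp threshold at $n_*=\log d/\log(1/\rho)$. Below it, the required number is $\exp(d^{1-n/n_*+o(1)})$. Above it, the number is $d^{\Theta(\log d)}$, and it remains so until $n$ is nearly $d$. The upper bound uses spare samples to cancel an unknown determinant, and the matching lower bound holds for all estimators.
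\end{abstract}

\section{Introduction}

Tensor data are common in neuroimaging and genomics, where a central goal is to learn the conditional independence graph along each mode, such as the network among brain regions. Tensor GGMs \citep{he14,lyu20} usually take the covariance to be separable, that is, a Kronecker product over the modes. Every fiber of the tensor then acts as a sample, and the sample complexity of separable models is increasingly well understood \citep{franks,hecheng}.

Since a single study tends to be small, it is natural to borrow from others. Transfer learning has been developed for vector GGMs by \citet{li23} and \citet{zhao}, and for separable tensor GGMs by \citet{ren}. The last paper shows that auxiliary domains allow weaker edges to be detected. For this gain, the entries of its divergence matrices, which compare the domains, must fall below the noise level of the target. This demand becomes more severe as the tensors grow. Sites with different scanners and populations may well have the same edges, but they will rarely have nearly the same edge weights.

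The alternative is to assume only a common graph, as in joint estimation \citep{guo,honorio,bhowal}. Each domain then brings its own nuisance parameters, as in the problem of \citet{neyman}, and the size of a domain matters separately from the total sample size. \citet{tran} recover a common graph from polynomially many domains when each has more than three times as many samples as the degree. \citet{zhang} allow very small domains, provided that the average covariance is close to the inverse of a common sparse matrix. For regressions with a common support and known design distribution, \citet{ramesh} show that having fewer samples than nonzero coefficients costs only a polynomial factor. For a single regression with unknown design covariance, \citet{kong} estimate the noise variance from a sublinear sample by approximating $1/x$ with polynomials. These results do not say how small heterogeneous domains can be before pooling them becomes hopeless.

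In this paper, we answer that question for Gaussian tensors of any order. The answer is easiest to state for vectors. Suppose the graph has degree about $d$, the covariance eigenvalues lie in $[1,L]$, and the edges have strength $d^{-1/2-o(1)}$, essentially the largest that this degree permits. Put
\begin{equation}\label{nstar}
\rho=\frac{\sqrt L-1}{\sqrt L+1},\qquad n_*=\frac{\log d}{\log(1/\rho)} .
\end{equation}
For fixed $\eta>0$, the number of domains of size $n$ that is necessary and sufficient for exact recovery is
\[
\begin{cases}
\exp\big(d^{\,1-n/n_*+o(1)}\big), & 2\leqslant n\leqslant(1-\eta)n_*,\\[2pt]
(d/n)^{(1+o(1))n_*}, & (1+\eta)n_*\leqslant n\leqslant d^{1-\eta}.
\end{cases}
\]

Our contribution has three parts. First, we construct a statistic for which each additional sample per domain multiplies the \emph{logarithm} of the required number of domains by about $\rho$. Logarithmically small domains can therefore be pooled at quasi-polynomial cost, although none of them can fit even one neighborhood regression. Second, we show that no estimator improves on the factor $\rho$. This identifies $n_*$ with its constant, and $n_*$ does not move when the edges become polynomially weaker. Third, we find the cost above the threshold, which shows that polynomially many domains suffice only when $n=d^{1-o(1)}$ or more. For tensors, the fibers take the place of the domains, without any separability.

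Section 2 describes the model, and Section 3 presents the method. Section 4 gives the upper and lower bounds. Section 5 discusses their limits, and all proofs are in the Supporting Information.

\section{Preliminaries}

\subsection{Notations}

Write $[K]=\{1,\dots,K\}$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms, and $\preceq$ is the Loewner order. The entries of an order-$M$ tensor are indexed by $u=(u_1,\dots,u_M)\in V=[p_1]\times\dots\times[p_M]$. We put $p=\prod_mp_m$ and order the modes so that $p_1=\max_mp_m$. The number $L>1$ is fixed. The positive constants $c,C,C_0,\dots$ depend only on $L$ and $M$, and $c$ and $C$ may change between appearances.

Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $\zeta(x)=(L+1-2x)/(L-1)$, which maps $[1,L]$ onto $[-1,1]$. With $\rho$ as in (\ref{nstar}),
\begin{equation}\label{cheb}
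T_k(\zeta(0))=(\rho^k+\rho^{-k})/2 .
\end{equation}

\subsection{Tensor GGMs with common graphs}

There are $K$ independent domains, one of which is the target. Domain $k$ provides $n$ independent centered Gaussian tensors with covariance $\Sigma^{(k)}\in\mathbb R^{V\times V}$ and precision matrix $\Omega^{(k)}$. For a pair $e=\{i,j\}$ of distinct indices of mode $m$, define
\[
\theta_e=\frac{p_m}{Kp}\sum_{k=1}^K\ \sum_{u:\,u_m=i}\ \sum_{v:\,v_m=j}\big(\Omega^{(k)}_{uv}\big)^2 .
\]
Then $\theta_e=0$ exactly when, in every domain, slices $i$ and $j$ are independent given the other slices of mode $m$. The mode-$m$ graph is $G_m=\{e:\theta_e>0\}$, and we wish to recover $G=(G_1,\dots,G_M)$. In a separable model these are the usual mode graphs. If the domains have the same graphs, $G$ is that of the target, and otherwise it is their union.

Let $d_m\leqslant p_m-1$ bound the degree of $G_m$. A \emph{candidate} is a tuple $H=(H_1,\dots,H_M)$ of graphs obeying these bounds, viewed as a set of edges. Let $N_H(u)$ be the set of $v$ such that, for every $m$, either $v_m=u_m$ or $\{u_m,v_m\}\in H_m$. Row $u$ of each $\Omega^{(k)}$ is supported on $N_G(u)$. The two quantities that govern the problem are
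\[
d=\prod_{m=1}^M(d_m+1),\qquad \nu=\frac{Kp}{p_1}.
\]
The first bounds $|N_H(u)|$, and we assume $d\geqslant2$. The second counts the mode-1 fiber positions in all domains. For vectors, $d=d_1+1$ and $\nu=K$.

\section{Proposed method}

The method takes as inputs $L$, the degree bounds and a signal level $\kappa\in(0,1]$. It estimates squared precision entries within each domain, and only afterwards pools the domains.

\subsection{Local statistics}

For $A\subseteq V$ with $|A|\leqslant2d$ and distinct $u,v\in A$, let $\phi_{uv}$ be a real function of $x_1,\dots,x_n\in\mathbb R^A$. We call this family \emph{$\sigma$-accurate} if, whenever the $x_i$ are independent $N(0,\Sigma)$ with $I\preceq\Sigma\preceq LI$, there are numbers $w_{uv}\geqslant1$ such that
\begin{equation}\label{acc}
\E\phi_{uv}^2\leqslant\sigma^2,\qquad
\sum_{v\in A\setminus\{u\}}\Big|\E\phi_{uv}-w_{uv}\big([\Sigma^{-1}]_{uv}\big)^2\Big|\leqslant\frac{\kappa^2}{8}.
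\end{equation}
The weights $w_{uv}$ may depend on $\Sigma$. They do no harm, since only the zero pattern is sought.

\subsection{Determinant cancellation}\label{cancel}

For $x\sim N(0,\Sigma)$, small complex $t$ and $u\neq v$,
\begin{equation}\label{tilt}
\E e^{-t\|x\|^2/2}=\det(I+t\Sigma)^{-1/2},\qquad
\E\big\{t\,x_ux_ve^{-t\|x\|^2/2}\big\}=-\frac{[(I+t\Sigma)^{-1}]_{uv}}{\det(I+t\Sigma)^{1/2}} .
\end{equation}
Two samples thus estimate a squared resolvent entry, and extrapolation to $t=\infty$ leads to the precision matrix. The obstacle is the determinant, which varies between domains by a factor exponential in $d$. We spend the other $n-2$ samples on cancelling it.

Let $g_z(x)=1-2z\zeta(x)+z^2$. By (\ref{cheb}), $g_\rho(x)=4x/(\sqrt L+1)^2$, so $z=\rho$ plays the part of $t=\infty$. Let $P_z(x)$ be the Taylor polynomial of degree $n-2$ of $z\mapsto g_z(x)^{-2}$ at zero. It has degree at most $n-2$ in $x$ as well. If $n$ is below a constant $n_0(L)$, we use only two samples and set $n=2$.

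{\it Step 1}. For small complex $z$, define $t_1=t_2,t_3,\dots,t_n$, in any measurable order, by
\[
g_z(x)=g_z(0)(1+t_1x),\qquad P_z(x)=P_z(0)\prod_{i=3}^n(1+t_ix),
\]
and put
\[
\widehat F(z)=\{g_z(0)^2P_z(0)\}^{-|A|/2}\,\frac{t_1^2}{g_z(0)^2}\;x_{1u}x_{1v}x_{2u}x_{2v}\,\exp\Big(-\frac12\sum_{i=1}^nt_i\|x_i\|^2\Big).
\]

{\it Step 2}. Fix $0<\epsilon\leqslant\min\{1,\frac12\log(1/\rho)\}$. For a large constant $C_0$, let
\[
\Delta=C_0n^3d(\rho e^\epsilon)^n,\qquad
J=\Big\lceil\frac1\epsilon\Big(2\Delta+\log\frac{C_0d}{\epsilon\kappa^2}\Big)\Big\rceil,\qquad z_0=\frac1{C_0nd},
\]
and extrapolate to $z=\rho$ by
\begin{equation}\label{phi}
\phi_{uv}=e^{\Delta}\,\re\oint_{|z|=z_0}\widehat F(z)\sum_{j=0}^J\Big(\frac\rho z\Big)^j\frac{dz}{2\pi\ii z}.
\end{equation}

\subsection{Graph selection}

The neighborhoods are unknown, so we compare candidates in pairs and condition on the union of their neighborhoods. Selection by pairwise tests is classical \citep{birge}, and unions of neighborhoods are used for vector GGMs by \citet{misra}.

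Take a $\sigma$-accurate family and truncate it as $\bar\phi_{uv}=\phi_{uv}1\{|\phi_{uv}|\leqslant16d\sigma^2/\kappa^2\}$. For candidates $H$ and $H'$, let $A_u=N_H(u)\cup N_{H'}(u)$, and let $\bar\phi^{(k)}_{uv}$ be computed from the entries $A_u$ of the samples in domain $k$. For $e=\{i<j\}$ in mode $m$, put
\[
Z_e=\frac{p_m}{Kp}\sum_{k=1}^K\ \sum_{u:\,u_m=i}\ \sum_{v\in A_u:\,v_m=j}\bar\phi^{(k)}_{uv},
\]
\[
\mathcal S(H,H')=\sum_{e\in H\setminus H'}\Big(Z_e-\frac{\kappa^2}2\Big)-\sum_{e\in H'\setminus H}\Big(Z_e-\frac{\kappa^2}2\Big).
\]
The score $\mathcal S$ is antisymmetric, so at most one $H$ has $\mathcal S(H,H')>0$ for all $H'\neq H$. That candidate is our estimate $\widehat G$. If there is none, $\widehat G$ is empty.

\section{Statistical properties}

Only two conditions are placed on the domains.

\begin{Con}\label{c1}
$I\preceq\Sigma^{(k)}\preceq LI$ for every $k\in[K]$.
\end{Con}
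\begin{Con}\label{c2}
Each $G_m$ has maximum degree at most $d_m$, and $\theta_e\geqslant\kappa^2$ for every $e\in G$.
\end{Con}

Condition \ref{c1} is the usual eigenvalue bound, and Condition \ref{c2} is a minimum signal condition in mean square. Edge weights and signs may differ freely between domains and between fibers. Let
\[
\mathcal R=\inf_{\widetilde G}\ \sup\ \PP(\widetilde G\neq G)
\]
be the minimax error, where the supremum is over all collections of domains satisfying the two conditions. We first state the guarantee for the selection step.

\begin{Lem}\label{select}
Suppose Conditions \ref{c1} and \ref{c2} hold and the local statistics are $\sigma$-accurate. If $0<\alpha\leqslant1/2$ and $\nu\geqslant Cd^4\kappa^{-4}\sigma^2\log(p_1/\alpha)$, then $\PP(\widehat G\neq G)\leqslant\alpha$.
\end{Lem}

\subsection{Very small domains}

\begin{Mth}\label{upper}
Suppose Conditions \ref{c1} and \ref{c2} hold, $n\geqslant2$, and $\widehat G$ uses the statistics (\ref{phi}). Then $\PP(\widehat G\neq G)\leqslant\alpha$ provided that
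\[
\log\frac{\nu}{\log(p_1/\alpha)}\geqslant\frac{C\log(nd)}{\epsilon}\Big\{n^3d(\rho e^\epsilon)^n+\log\frac d{\epsilon\kappa}\Big\}.
\]
In particular, for $\epsilon=c/n$ the right side is at most $Cn^4\log(nd)\{d\rho^n+\log(nd/\kappa)\}$.
\end{Mth}

For the lower bounds we need the edges to be weak enough for large neighborhoods to occur.

\begin{Con}\label{c3}
$K\geqslant2$, $d_1\geqslant2$, and $\kappa\leqslant c\sqrt{d_1}/(d\log^6d)$ for a sufficiently small constant $c$.
\end{Con}

For vectors, Condition \ref{c1} gives $\sum_j\theta_{\{i,j\}}\leqslant1$, so a node of degree $d_1$ can exist only if $\kappa\leqslant d_1^{-1/2}$. Condition \ref{c3} then excludes only a polylogarithmic range of $\kappa$.

\begin{Mth}\label{lower}
Suppose Condition \ref{c3} holds and $n\geqslant2$. If
\[
d\rho^n\geqslant C(n\log d)^2(\log\nu+n^2\log d),
\]
then $\mathcal R\geqslant1/3$.
\end{Mth}

\begin{Rem}
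The same quantity $d\rho^n$ appears in both theorems for the following reason. From $n$ samples one sees the spectrum through polynomials $x\mapsto\prod_{i=1}^n(1+t_ix)$. A polynomial of degree $n$ that vanishes at $0$ can be constant on $[1,L]$ up to relative error about $\rho^n$, and no better. Theorem \ref{upper} uses the first half of this statement and Theorem \ref{lower} the second.
\end{Rem}

\subsection{Moderately small domains}

The next result describes the cost once $d\rho^n$ is negligible. The statistic in part (a) adapts that of \citet{kong}.

\begin{Mth}\label{mid}
Let $r$ be a positive integer.

(a) If $n\geqslant2r$, $\kappa\geqslant12\rho^r$ and $\nu\geqslant d^4\kappa^{-4}\{C(1+dr/n)\}^{2r}\log(p_1/\alpha)$, then $\mathcal R\leqslant\alpha$.

(b) If Condition \ref{c3} holds, $\kappa\leqslant cr^{-5}\rho^r\sqrt{d_1/d}$ and $\nu\leqslant n^{-4}\{d/(Cnr)\}^{2r}$, then $\mathcal R\geqslant1/3$.
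\end{Mth}

To combine these results, let $d\to\infty$. We say that the \emph{critical value} of $\log\nu$ lies between $\lambda_-$ and $\lambda_+$ if $\mathcal R\geqslant1/3$ whenever $\log\nu\leqslant\lambda_-$, and $\mathcal R\to0$ whenever $\log\nu\geqslant\lambda_+$.

\begin{Cor}\label{phase}
Fix $L$, $M$ and $a_0,\eta>0$, on which the constants below may depend. Suppose Condition \ref{c3} holds, $\kappa\geqslant d^{-a_0}$ and $\log p_1\leqslant d^{a_0}$.

(i) If $2\leqslant n\leqslant(1-\eta)n_*$, the critical value lies between $cd^{1-n/n_*}/\log^4d$ and $Cd^{1-n/n_*}\log^5d$.

(ii) If $(1+\eta)n_*\leqslant n\leqslant d^{1-\eta}$, it lies between $c\log^2d$ and $C\log^2d$.

(iii) If $M=1$, $\kappa=d^{-a+o(1)}$ and $(2a+\eta)n_*\leqslant n\leqslant d^{1-\eta}$, it is $(2a+o(1))\,n_*\log(d/n)$.

(iv) If $n\geqslant d\log d$, it is at most $C\log d$.
\end{Cor}

\begin{Rem}
The corollary can be read as a sample size formula. If $\nu=\exp(d^\gamma)$ with $0<\gamma<1$, the smallest domain size that permits recovery is
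\[
(1-\gamma+o(1))\,\frac{\log d}{\log\{(\sqrt L+1)/(\sqrt L-1)\}},
\]
whatever the exponent of $\kappa$. Direct polynomial approximation, as in Theorem \ref{mid}(a), needs about $2\log(1/\kappa)/\log(1/\rho)$ samples however many domains there are.
\end{Rem}

\begin{Rem}\label{same}
Both lower bounds remain valid if all domains are required to have identical mode graphs. They therefore apply to learning the target's own graph from auxiliary domains that share it exactly.
\end{Rem}

\section{Discussion}

We have determined how many small studies can stand in for a large one when they share only their graphs. The answer changes at about $n_*$ samples per study, which is close to $\frac12\sqrt L\log d$ for large $L$, and again near $d$ samples. Well below $d$ the cost is superpolynomial in $d$. Some further assumption, such as the similarity used by \citet{ren}, is thus needed for very small studies to be pooled cheaply.

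Several questions remain. Our bounds on $\log\nu$ below the threshold differ by polylogarithmic factors, and the constant above it is found only in case (iii) of Corollary \ref{phase}. The selection step is an exhaustive search, so the method shows what is statistically possible and is not meant as a practical algorithm. Finally, for $M\geqslant2$ the hard instances are not separable, and signals stronger than Condition \ref{c3} allows may lead to a smaller threshold.

\appendix
\section*{Supporting Information}

\section{Proof of Lemma \ref{select}}

We use Theorem 1(i) of \citet{cdp}. Let $\xi_1,\dots,\xi_N$ be centered jointly Gaussian vectors whose joint covariance is at most $\chi\operatorname{diag}(\operatorname{Cov}\xi_1,\dots,\operatorname{Cov}\xi_N)$ in the Loewner order. Then, for nonnegative measurable $f_j$,
\begin{equation}\label{BL}
\E\prod_jf_j(\xi_j)\leqslant\prod_j\{\E f_j(\xi_j)^\chi\}^{1/\chi}.
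\end{equation}

Fix a candidate $H$ with $s=|G\triangle H|\geqslant1$ and consider $\mathcal S(G,H)$. Row $u$ of $\Omega^{(k)}$ is supported on $A_u$. By the Schur complement formula, it agrees on $A_u$ with row $u$ of $(\Sigma^{(k)}_{A_uA_u})^{-1}$. Truncation changes each $\E\phi_{uv}$ by at most $\kappa^2/(16d)$. Hence (\ref{acc}) gives $\E Z_e\geqslant3\kappa^2/4$ for $e\in G$ and $\E Z_e\leqslant\kappa^2/4$ for $e\notin G$. It follows that $\E\mathcal S(G,H)\geqslant s\kappa^2/4$.

Up to a constant, $\mathcal S(G,H)=\sum_{k,u}f_{ku}$, where $f_{ku}$ depends only on the entries $A_u$ in domain $k$. Let $a_u$ be the sum of $p_m/(Kp)$ over the edges $\{i<j\}$ of $G\triangle H$, in any mode $m$, with $u_m=i$. There are at most $2d$ such edges, so $a_u\leqslant2d/\nu$. Also $\sum_{k,u}a_u=s$. Each edge contributes at most $2d$ statistics to $f_{ku}$, and therefore
\[
|f_{ku}|\leqslant\frac{64d^3\sigma^2}{\kappa^2\nu},\qquad
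\sum_{k,u}\E f_{ku}^2\leqslant4d^2\sigma^2\sum_{k,u}a_u^2\leqslant\frac{8d^3\sigma^2s}{\nu}.
\]
Each entry lies in at most $2d$ of the sets $A_u$. By Condition \ref{c1}, (\ref{BL}) applies to these blocks with $\chi=2dL$. Take $t=\kappa^2\nu/(128Ld^4\sigma^2)$, so that $\chi t|f_{ku}|\leqslant1$. Using $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$,
\[
\PP\{\mathcal S(G,H)\leqslant0\}\leqslant\exp\Big(-\frac{ts\kappa^2}4+\chi t^2\sum_{k,u}\E f_{ku}^2\Big)\leqslant e^{-ts\kappa^2/8}.
\]
At most $(Mp_1^2)^s$ candidates are at distance $s$ from $G$. The assumption on $\nu$ makes the union bound at most $\sum_{s\geqslant1}(\alpha/2)^s\leqslant\alpha$. \qed

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem \ref{upper}}

For $x\in[1,L]$, write $\zeta(x)=\cos\vartheta$. Then $g_z(x)=(1-ze^{\ii\vartheta})(1-ze^{-\ii\vartheta})$, so the coefficient of $z^j$ in $g_z(x)^{-2}$ is at most $\binom{j+3}3$ in modulus. For $|z|\leqslant\sqrt\rho$ this yields
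\[
|g_z(x)^2P_z(x)-1|\leqslant16\sum_{j\geqslant n-1}\binom{j+3}3|z|^j\leqslant Cn^3|z|^{n-1}.
\]
Choose $n_0$ so that the right side is at most $1/2$ for $n\geqslant n_0$. Replacing $n<n_0$ by $2$ affects only the constant in the theorem. For $n=2$ we have $P_z=1$, and $\log g_z(x)$ is analytic and bounded on $|z|\leqslant\sqrt\rho$. In both cases, $g_z(x)^2P_z(x)$ has an analytic logarithm on $|z|\leqslant\rho e^\epsilon$ that vanishes at $z=0$, is real for real $z$, and has modulus at most $\Delta/d$.

On this disc, define
\[
F(z)=\det\{g_z(\Sigma)^2P_z(\Sigma)\}^{-1/2}\big([g_z(\Sigma)^{-1}]_{uv}\big)^2=\sum_{j\geqslant0}F_jz^j .
\]
The $F_j$ are real. Since $|A|\leqslant2d$ and $\|g_z(\Sigma)^{-1}\|\leqslant(1-\sqrt\rho)^{-2}$, we have $|F(z)|\leqslant Ce^\Delta$. Since $g_\rho(\Sigma)=4\Sigma/(\sqrt L+1)^2$, we have $e^\Delta F(\rho)=w([\Sigma^{-1}]_{uv})^2$ with $w\geqslant1$. By Cauchy's estimates and the choice of $J$,
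\begin{equation}\label{bias}
e^\Delta\Big|F(\rho)-\sum_{j\leqslant J}F_j\rho^j\Big|\leqslant\frac{Ce^{2\Delta-\epsilon J}}{\epsilon}\leqslant\frac{\kappa^2}{16d}.
\end{equation}

We next bound the $t_i$. Let $x$ be complex and $y=1+|\zeta(x)|$. If $|z|\leqslant1/(8y)$, then $|g_z(x)-1|\leqslant1/2$. The coefficient of $z^j$ in $g_z(x)^{-2}$ is thus at most $4(8y)^j$, and $|P_z(x)-1|\leqslant35y|z|$ when $y|z|\leqslant1/100$. Consequently, for $|z|\leqslant z_0$, neither $g_z$ nor $P_z$ vanishes on $|x|\leqslant c/|z|$. This gives $|t_i|\leqslant C|z|$, and we also have $|g_z(0)^2P_z(0)-1|\leqslant C|z|$.

By (\ref{tilt}) and independence, $\E\widehat F(z)=F(z)$ on $|z|=z_0$. The exponential in $\widehat F(z)$ has fourth moment at most $(1-Cz_0)^{-nd}\leqslant C$, and the deterministic prefactor is bounded. Hence $\E|\widehat F(z)|^2\leqslant C$. It follows that
\[
\E\phi_{uv}=e^\Delta\sum_{j\leqslant J}F_j\rho^j,\qquad
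\E\phi_{uv}^2\leqslant Ce^{2\Delta}(J+1)^2z_0^{-2J}.
\]
Together with (\ref{bias}), the family is $\sigma$-accurate with $\log\sigma=CJ\log(nd)$. Lemma \ref{select} completes the proof. \qed

\subsection{Proof of Theorem \ref{mid}(a)}

Define $f(x)=\sum_{j=0}^rf_jx^j$ by $1-xf(x)=T_{r+1}(\zeta(x))/T_{r+1}(\zeta(0))$. The right side has all its roots in $[1,L]$, so $\sum_j|f_j|\leqslant2^{r+1}$. By (\ref{cheb}), the matrix $\mathcal E=f(\Sigma)-\Sigma^{-1}$ has norm at most $2\rho^r$.

Form sample covariances $\widehat\Sigma_1,\dots,\widehat\Sigma_{2r}$ from disjoint batches of size $m=\lfloor n/(2r)\rfloor$. Let $U=\sum_jf_j[\widehat\Sigma_1\cdots\widehat\Sigma_j]_{uv}$, let $U'$ be its copy from the other $r$ batches, and put $\phi_{uv}=2UU'$. With $x=[\Sigma^{-1}]_{uv}$,
\[
x^2-2\mathcal E_{uv}^2\leqslant\E\phi_{uv}=2(x+\mathcal E_{uv})^2\leqslant4x^2+4\mathcal E_{uv}^2 .
\]
The bias in (\ref{acc}) is therefore at most $4\|\mathcal E\|^2\leqslant\kappa^2/9$, for suitable $w_{uv}\in[1,4]$. For any vector $y$, we have $\E\|\widehat\Sigma_jy\|^2\leqslant L^2\{1+(2d+1)/m\}\|y\|^2$. Thus $\E\phi_{uv}^2\leqslant\{C(1+dr/n)\}^{2r}$, and Lemma \ref{select} applies. \qed

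\section{Proofs of the lower bounds}

We compare two mixtures. Matching moments of priors is a standard approach \citep{lns,wuyang}, and \citet{kong} give lower bounds for the related single-population problem. For Theorem \ref{lower}, one prior must lie exactly on $\{\Omega_{12}=0\}$ while the mixtures agree almost to order $\exp(-d\rho^n)$. We achieve this by randomizing the eigenvalue multiplicities.

Since $\nu\geqslant2$, the hypotheses of Theorems \ref{lower} and \ref{mid}(b) force $d$ to be large when $C$ is large. Throughout, $\omega=(1+1/L)/2$ and $d'=d(d_1-1)/(d_1+1)\in[d/3,d]$.

\subsection{Reduction to one entry}

\begin{Lem}\label{reduce}
Suppose Condition \ref{c3} holds. Let $\pi_0,\pi_1$ be priors on precision matrices of dimension $d'+2$ with spectrum in $[1/L,1]$, and let $\PP_0,\PP_1$ be the corresponding mixture laws of $n$ samples. Suppose that $\Omega_{12}=0$ under $\pi_0$, that
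\[
\pi_1\big(|\Omega_{12}|<C_1\kappa\sqrt{d/d_1}\big)\leqslant1/40
\]
for a large constant $C_1$, and that $\mathrm{TV}(\PP_0^{\otimes\nu},\PP_1^{\otimes\nu})\leqslant1/20$. Then $\mathcal R\geqslant1/3$.
\end{Lem}

\begin{proof}
Split $[p_m]$ into as many consecutive groups of size $d_m+1$ as possible. They cover at least half of $[p_m]$. Call a product of groups a tile. Let $G^1$ make every group a clique, and let $G^0$ be $G^1$ without the mode-1 edge $e_0=\{1,2\}$. All precision matrices below are block diagonal over the tiles, and unspecified coordinates are isolated with precision $\omega$.

In $\lceil K/2\rceil$ of the domains, give each tile the precision matrix $\omega I+cd^{-1/2}\mathsf H$, and then delete the entries between slices 1 and 2 of mode 1. Here $\mathsf H$ is a symmetric sign matrix of norm at most $\sqrt{2d}$, such as a principal submatrix of a Sylvester--Hadamard matrix. The deletion at most doubles this norm, so Condition \ref{c1} holds. These domains alone give $\theta_e\geqslant c/d\geqslant2\kappa^2$ for all $e\in G^0$.

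In the other domains, consider each tile that meets slice 1. Take one of its coordinates in slice 1, one in slice 2, and its $d'$ coordinates in the remaining slices. Give these an independent draw from $\pi_0$ under the first hypothesis, and from $\pi_1$ under the second. The number of draws lies between $c\nu d_1/d$ and $\nu$.

Under $\pi_0$, Conditions \ref{c1} and \ref{c2} hold with $G=G^0$. Under $\pi_1$, Markov's inequality shows that, with probability at least $19/20$, at least half of the draws have $|\Omega_{12}|\geqslant C_1\kappa\sqrt{d/d_1}$. In that event $\theta_{e_0}\geqslant2\kappa^2$, and the conditions hold with $G=G^1$. Hence $2\mathcal R\geqslant1-1/20-1/20$.
\end{proof}

The priors below keep the spectrum away from $1/L$ and $1$. An arbitrarily small perturbation therefore inserts every edge of $G$ into every domain, which proves Remark \ref{same}.

\subsection{A rotation-invariant family}

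Fix $r\geqslant1$, and let $\gamma_1,\dots,\gamma_r$ be the zeros of $T_r(\zeta(\cdot))$. They are at distance at least $c/r^2$ from $1$ and $L$. Let $b_j$ be the Lagrange weights, so that
\begin{equation}\label{lagr}
f(0)=\sum_{j=1}^rb_jf(\gamma_j)\qquad\text{whenever }\deg f<r .
\end{equation}
In particular $\sum_jb_j=1$. By discrete orthogonality, the Chebyshev coefficients of such an $f$ are at most $2\max_j|f(\gamma_j)|$. With (\ref{cheb}), this gives $\sum_j|b_j|\leqslant b_*:=2\rho^{-r}/(1-\rho)$.

Put $\beta=cr^{-5}$. An \emph{admissible} parameter consists of symmetric $2\times2$ matrices $\Theta,B_1,\dots,B_r$ and integers $N_1,\dots,N_r$ with
\[
\|\Theta-\omega I\|_{\max}\leqslant\beta,\qquad\|B_j-\beta I\|_{\max}\leqslant\beta/4,\qquad N_j\geqslant2,\qquad\sum_jN_j=d'.
\]
Let $\Gamma=\operatorname{diag}(\gamma_1I_{N_1},\dots,\gamma_rI_{N_r})$. Let $E\in\mathbb R^{d'\times2}$ have as its $j$th block $(B_j/\gamma_j)^{1/2}$ followed by $N_j-2$ zero rows. With $O$ a Haar distributed orthogonal matrix, set
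\[
\Omega=\begin{pmatrix}\Theta&-E^\top O^\top\\-OE&O\Gamma^{-1}O^\top\end{pmatrix}.
\]
Then $\Omega_{12}=\Theta_{12}$. As $\|E\|^2\leqslant2r\beta$, the spectrum of $\Omega$ is strictly inside $[1/L,1]$ when the constant in $\beta$ is small.

Write the data matrix as $(Y,X)$, with $Y=(y_1,y_2)\in\mathbb R^{n\times2}$, and let $W=XX^\top$. By rotation invariance, the law of $X$ given $(Y,W)$ does not depend on the parameter. It is thus enough to compare laws of $(Y,W)$, and for this we may take $O=I$. The rows of $Y$ have precision matrix $\Theta'=\Theta-\sum_jB_j$. Given $Y$, the columns of $X$ are independent, those in block $j$ have covariance $\gamma_jI_n$, and $X$ has mean $YE^\top\Gamma$.

For a real symmetric $n\times n$ matrix $U$, put
\[
Q_j=(I+\ii\gamma_jU)^{-1},\qquad D_j=\det(I+\ii\gamma_jU),\qquad S=Y^\top Y,\qquad S_j=Y^\top Q_jY .
\]
Logarithms and powers of $D_j$ use the principal branch at each eigenvalue. Gaussian integration gives
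\begin{equation}\label{transform}
\begin{aligned}
\Psi(Y,U)&:=e^{-\tr(\Theta'S)/2}\,\E\big(e^{-\ii\tr(UW)/2}\mid Y\big)\\
&=\exp\Big\{-\frac12\tr(\Theta S)+\frac12\sum_j\tr(B_jS_j)\Big\}\prod_jD_j^{-N_j/2}.
\end{aligned}
\end{equation}
Since $\|Q_j\|\leqslant1$, $\Theta'\succeq0$ and $\gamma_j\geqslant1$,
\begin{equation}\label{decay}
|\Psi(Y,U)|\leqslant(1+\|U\|_F^2)^{-d'/4}.
\end{equation}

\subsection{Proof of Theorem \ref{lower}}

For $\ell\geqslant1$ and a series $f(z)=\sum_kf_ke^{k\cdot z}$ over integer vectors $k$, let $\|f\|_\ell=\sum_k|f_k|e^{\|k\|_1/\ell}$. This norm is submultiplicative. We need a function that is nearly $e^z-1$ close to the origin and yet has small norm.

\begin{Lem}\label{flat}
Let $\ell\geqslant1$, and let $J$ be a positive multiple of $4$. There is a series $\psi(z)=\sum_{k\in\mathbb Z}\psi_ke^{kz}$ with real coefficients such that $\psi(0)=0$, $\|\psi\|_\ell\leqslant C\ell^{-1}\log^2J$, and $|\psi(z)-(e^z-1)|\leqslant e^{-J}$ for $|z|\leqslant1/\ell$.
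\end{Lem}

\begin{proof}
Take $\psi(z)=(e^z-1)(1-\tan^Jw)$ with $w=(\ell/2)\sinh(z/2)$. This function has period $2\pi\ii$ and is real for real $z$. If $|z|\leqslant1/\ell$, then $|\tan w|\leqslant0.27$, which gives the last claim.

Let $z=a+\ii b$ with $|a|\leqslant2/\ell$ and $|b|\leqslant\pi$. Then $|\re w|<\pi/4$ and $|\im w|\geqslant\ell|b|/(2\pi)$. So $\psi$ is analytic there, $|\tan w|\leqslant1$, and $\tan w$ is within $2e^{-2|\im w|}$ of $\ii$ or $-\ii$. Therefore
\[
|\psi(a+\ii b)|\leqslant C(\ell^{-1}+|b|)\min\{1,Je^{-\ell|b|/\pi}\}.
\]
The integral of this bound over $b$ is at most $C\ell^{-2}\log^2J$. Computing Fourier coefficients on the lines $a=\pm2/\ell$ gives $|\psi_k|\leqslant C\ell^{-2}(\log^2J)e^{-2|k|/\ell}$. Summing over $k$ proves the norm bound.
\end{proof}

Take $r=n+1$ and, for a large constant $C_2$, set
\[
\tau=\frac1{2b_*},\quad\ell=\frac{C_2\log^2d}\tau,\quad R=\frac{d'}{8r},\quad h=\frac\beta{8R},\quad J=4\Big\lfloor\frac R{32n\ell}\Big\rfloor,\quad\delta^2=\frac{Jh^2}{700\tau}.
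\]
Here $R/(n\ell)$ is of order $d\rho^n/(n\log d)^2$. The hypothesis of the theorem therefore gives
\begin{equation}\label{Jbig}
J\geqslant C_3(\log\nu+n^2\log d),
\end{equation}
with $C_3$ as large as we wish. It also gives $n\leqslant n_*$ and $1/\tau\leqslant d$, while $J\leqslant d$ by definition. Moreover, $\delta$ is of order $\beta/(\sqrt d\log d)$, so $\delta\geqslant c/(\sqrt d\log^6d)$. We choose $C_2$ so that $\|\psi\|_\ell\leqslant\tau/2$ and $e^{1/\ell}-1\leqslant\tau/2$.

\medskip
{\it Step 1. Parameters that may vary under the null.}
Fix integers $N_j^0\geqslant\lfloor d'/r\rfloor$ with sum $d'$. We index parameters by $\Theta_{12}$ and a vector $\xi\in\mathbb Z^{4n+5}$, and pair each coordinate of $\xi$ with a coordinate of a vector $z=z(Y,U)$. For the first $n$ coordinates,
\[
N_j=N_j^0-2\xi_j,\qquad N_r=N_r^0+2\sum_{j\leqslant n}\xi_j,\qquad z_j=\log D_j-\log D_r .
\]
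The other $3r+2$ coordinates, each written as $\xi_\bullet$, are assigned one to each of
\[
\Theta_{aa}=\omega-2h\xi_\bullet,\qquad[B_j]_{aa}=\beta+2h\xi_\bullet,\qquad[B_j]_{12}=h\xi_\bullet\qquad(a=1,2,\ j\in[r]).
\]
They are paired with $z_\bullet=hS_{aa}$, $h[S_j]_{aa}$ and $h[S_j]_{12}$, respectively. The parameter is admissible if $\|\xi\|_1\leqslant R$ and $|\Theta_{12}|\leqslant\beta$. By (\ref{transform}),
\begin{equation}\label{linear}
\Psi=\Psi_0\exp(\xi\cdot z-\Theta_{12}S_{12}),
\end{equation}
where $\Psi_0$ is the value at $\xi=0$, $\Theta_{12}=0$, and $|\Psi_0|\leqslant1$.

\medskip
{\it Step 2. The edge as a function of the null variables.}
Drawing $\Theta_{12}$ from $N(0,\delta^2)$ produces the factor $\exp(\delta^2S_{12}^2/2)$ in (\ref{linear}). We express this factor through $z$.

The function $D(\gamma)=\det(I+\ii\gamma U)$ is a polynomial of degree at most $n$. So is $D(\gamma)\det\{Y^\top(I+\ii\gamma U)^{-1}Y\}$, as one sees by diagonalizing $U$ and applying the Cauchy--Binet formula. Applying (\ref{lagr}) to both,
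\begin{equation}\label{key}
1=\sum_jb_jD_j,\qquad S_{12}^2=S_{11}S_{22}-\sum_jb_jD_j\det S_j .
\end{equation}
Let $x=e^z-1$ coordinatewise. The first identity gives
\[
D_r=\Big(1+\sum_{j\leqslant n}b_jx_j\Big)^{-1},\qquad D_j=(1+x_j)D_r\quad(j\leqslant n).
\]
Each of $S_{11}$, $S_{22}$ and the entries of $S_j$ equals $h^{-1}\log(1+x_\bullet)$ when $z$ is small. Substituting into the second identity yields a real power series $\Phi(x)=\sum_k\Phi_kx^k$, with $\Phi(0)=0$, such that
\begin{equation}\label{Phi}
\delta^2S_{12}^2/2=\Phi(e^z-1)\qquad\text{whenever }\|z\|_\infty\leqslant1/\ell .
\end{equation}
At radius $\tau$, the absolute series of each $D_j$ sums to at most $3$, and that of $h^{-1}\log(1+x_\bullet)$ to at most $2\tau/h$. Hence
\begin{equation}\label{major}
\sum_k|\Phi_k|\tau^{\|k\|_1}\leqslant\frac{2\delta^2\tau^2}{h^2}(1+6b_*)\leqslant\frac{7\delta^2\tau}{h^2}=\frac J{100}.
\end{equation}

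\medskip
{\it Step 3. The priors.}
Apply $\psi$ to each coordinate and put $\widetilde\Phi(z)=\Phi(\psi(z))=\sum_k\mu_ke^{k\cdot z}$. The $\mu_k$ are real and sum to $\widetilde\Phi(0)=0$. By (\ref{major}), $\|\widetilde\Phi\|_\ell\leqslant J/100$. Let $\mu^0_k$ and $\mu^1_k$ be the positive and negative parts of $\mu_k$.

For $a=0,1$, let $\xi^a$ be a compound Poisson vector in which the jump $k$ has intensity $\mu_k^a$. Add to each of its first $n$ coordinates independent jumps $+1$ and $-1$, each of intensity $J\ell^2/2$. For $\|\re z\|_\infty\leqslant1/\ell$,
\[
\Lambda_a(z):=\E e^{\xi^a\cdot z}=\exp\Big\{\sum_k\mu_k^a(e^{k\cdot z}-1)+J\ell^2\sum_{j\leqslant n}(\cosh z_j-1)\Big\},
\]
so that $\Lambda_0=e^{\widetilde\Phi}\Lambda_1$. Also $\E e^{\|\xi^a\|_1/\ell}\leqslant e^{J/100}(2e^J)^n\leqslant e^{2nJ}$. Since $R/\ell\geqslant8nJ$,
\begin{equation}\label{trunc}
\E\big(|e^{\xi^a\cdot z}|;\ \|\xi^a\|_1>R\big)\leqslant e^{-J}\qquad\text{if }\|\re z\|_\infty\leqslant1/(2\ell).
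\end{equation}

Take $\Theta_{12}=0$ for $a=0$, and an independent $\Theta_{12}\sim N(0,\delta^2)$ for $a=1$. Restrict the law of $(\xi^a,\Theta_{12})$ to $\{\|\xi^a\|_1\leqslant R,\ |\Theta_{12}|\leqslant\beta\}$, and multiply it by $(2\pi)^n\det(\Theta')^{-n/2}$. Let $\pi_a$ be the normalization of this measure. Let $\mathbb F_a$ be the unnormalized mixture of the laws of $(Y,W)$. Its mass lies in $[1,C^n]$. By (\ref{linear}), its Fourier transform in $W$, as a density in $Y$, is
\[
\widehat{\mathbb F}_a(Y,U)=\Psi_0\;\E\big(e^{\xi^a\cdot z};\ \|\xi^a\|_1\leqslant R\big)\;\E\big(e^{-\Theta_{12}S_{12}};\ |\Theta_{12}|\leqslant\beta\big).
\]
Because $nr\beta$ is small, the reweighting varies by a factor of at most $2$. Thus $\pi_1(|\Omega_{12}|<\delta/160)\leqslant1/40$. By Condition \ref{c3}, this gives the signal required in Lemma \ref{reduce}.

\medskip
{\it Step 4. The transforms are close.}
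Suppose $\|Y\|_F^2\leqslant J$ and $\|U\|_F^2\leqslant u_0^2:=1/(5L^2n\ell)$. Then $|z_\bullet|\leqslant hJ\leqslant1/(10n\ell)$. For $j\leqslant n$,
\[
|\re z_j|\leqslant L^2u_0^2/2=1/(10n\ell),\qquad|\im z_j|\leqslant L\sqrt n\,u_0\leqslant1 .
\]
Also $\delta^2S_{12}^2\leqslant\delta^2J^2\leqslant J/100$. The restriction on $\xi^a$ is controlled by (\ref{trunc}). The restriction on $\Theta_{12}$ changes its factor by at most $2\exp\{\delta^2S_{12}^2-\beta^2/(4\delta^2)\}\leqslant e^{-J}$, by the Cauchy--Schwarz inequality. Hence
\[
|\widehat{\mathbb F}_0-\widehat{\mathbb F}_1|\leqslant\big|\Lambda_0(z)-e^{\delta^2S_{12}^2/2}\Lambda_1(z)\big|+Ce^{-J/2}+e^{-J}|\Lambda_1(z)|.
\]
The inequality $\re\cosh z_j-1\leqslant(\re z_j)^2-(\im z_j)^2/5$ gives
\begin{equation}\label{smooth}
|\Lambda_a(z)|\leqslant\exp\Big\{\frac J{50}-\frac{J\ell^2}5\sum_{j\leqslant n}(\im z_j)^2\Big\}.
\end{equation}

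If $|z_j|>1/\ell$ for some $j\leqslant n$, then (\ref{smooth}) is at most $e^{-J/6}$ for both $a$. Otherwise $\|z\|_\infty\leqslant1/\ell$, and (\ref{Phi}) applies. The vectors $\psi(z)$ and $e^z-1$ then lie in the polydisc of radius $\tau/2$ and differ by at most $e^{-J}$ in each coordinate. By (\ref{major}) and (\ref{Jbig}),
\[
|\widetilde\Phi(z)-\delta^2S_{12}^2/2|\leqslant Je^{-J}/(100\tau)\leqslant e^{-J/2},
\]
and we use $\Lambda_0=e^{\widetilde\Phi}\Lambda_1$ together with (\ref{smooth}). In both cases,
\begin{equation}\label{close}
|\widehat{\mathbb F}_0(Y,U)-\widehat{\mathbb F}_1(Y,U)|\leqslant Ce^{-J/10}.
\end{equation}

\medskip
{\it Step 5. Total variation.}
The matrix $U$ ranges over a space of dimension at most $n^2\leqslant d'/8$. By (\ref{decay}), each transform is integrable in $U$, and its integral over $\|U\|_F>u_0$ is at most $C^{n^2}(1+u_0^2)^{-d'/8}\leqslant C^{n^2}e^{-cJ}$. By (\ref{close}) and Fourier inversion, the densities of $\mathbb F_0$ and $\mathbb F_1$ differ by at most $C^{n^2}e^{-cJ}$ wherever $\|Y\|_F^2\leqslant J$.

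The set $\{\|Y\|_F^2\leqslant J,\ W\succeq0,\ \tr W\leqslant d^2\}$ has volume at most $e^{Cn^2\log d}$. By chi-square tail bounds, its complement has mass at most $C^ne^{-cJ}$ under each $\mathbb F_a$. After normalization,
\[
\mathrm{TV}(\PP_0,\PP_1)\leqslant\exp(-cJ+Cn^2\log d)\leqslant1/(20\nu),
\]
where the last step is (\ref{Jbig}). Lemma \ref{reduce} completes the proof. \qed

\subsection{Proof of Theorem \ref{mid}(b)}

Since $\nu\geqslant2$, we have $d\geqslant Cnr$. Fix $N_j\geqslant\lfloor d'/r\rfloor$, and put $\delta=\beta/(4b_*)$. For $|s|\leqslant\delta$, take
\[
\Theta_{aa}=\omega,\qquad[B_j]_{aa}=\beta,\qquad\Theta_{12}=s,\qquad[B_j]_{12}=sb_j .
\]
This parameter is admissible. As $\sum_jb_j=1$, the law of $Y$ does not depend on $s$. Let $s=0$ under $\pi_0$, and let $s$ be uniform on $[-\delta,\delta]$ under $\pi_1$. The assumption on $\kappa$ gives the signal required in Lemma \ref{reduce}.

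We have the identity
\[
1-\sum_j\frac{b_j}{1+\gamma_jt}=\prod_j\frac{\gamma_jt}{1+\gamma_jt}.
\]
Indeed, the left side has a numerator of degree $r$ over the same denominator, vanishes to order $r$ at zero by (\ref{lagr}), and tends to $1$ at infinity. By (\ref{transform}), each derivative in $s$ therefore multiplies $\Psi$ by $-y_1^\top\prod_j(I-Q_j)y_2$.

Block $j$ of $X$ has $N_j-2$ columns of the form $\sqrt{\gamma_j}\,w$, with $w\sim N(0,I_n)$ independent of everything else. Choose two disjoint sets of $m=\lfloor d'/(4r)\rfloor$ of them, and let $A_j$ and $A_j'$ be the averages of $I-ww^\top$ over the two sets. Put
\[
\varsigma=y_1^\top A_1\cdots A_ry_2,\qquad\varsigma'=y_1^\top A_1'\cdots A_r'y_2 .
\]
We have $\E\{(I-ww^\top)e^{-\ii\gamma_jw^\top Uw/2}\}=(I-Q_j)D_j^{-1/2}$. By independence,
\[
\partial_s^2\,\E_s\big(e^{-\ii\tr(UW)/2}\mid Y\big)=\E_s\big(\varsigma\varsigma'e^{-\ii\tr(UW)/2}\mid Y\big).
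\]
For uniform $s$ and smooth $f$, Taylor's formula gives $\E f(s)-f(0)=\E\{\frac12(\delta-|s|)^2f''(s)\}$. By uniqueness of Fourier transforms,
\[
\frac{d\PP_0}{d\PP_1}=1-\E_1\Big\{\frac12(\delta-|s|)^2\varsigma\varsigma'\ \Big|\ Y,W\Big\}.
\]
Finally, $\E A_j^2=(n+1)I/m$, so $\E(\varsigma^2\mid Y)\leqslant\|y_1\|^2\|y_2\|^2\{(n+1)/m\}^r$. Given $Y$, the variables $\varsigma$ and $\varsigma'$ are independent. Hence
\[
\chi^2(\PP_0\,\|\,\PP_1)\leqslant\E(\varsigma\varsigma')^2\leqslant Cn^4(Cnr/d)^{2r}\leqslant1/(200\nu).
\]
The Kullback--Leibler divergence is at most $\chi^2$ and is additive over products. Pinsker's inequality gives $\mathrm{TV}(\PP_0^{\otimes\nu},\PP_1^{\otimes\nu})\leqslant1/20$, and Lemma \ref{reduce} applies. \qed

\section{Proof of Corollary \ref{phase}}

Take $\alpha=1/d$, so that $\log\log(p_1/\alpha)=O(\log d)$. Note that $d\rho^n=d^{1-n/n_*}$.

Part (i) follows from Theorem \ref{upper} with $\epsilon=c/n$ and from Theorem \ref{lower}, since $n=O(\log d)$ and $d\rho^n\geqslant d^\eta$.

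For (ii), keep only $n'=\lceil(1+\eta)n_*\rceil$ samples per domain. For a small constant $\epsilon$ we have $n'^3d(\rho e^\epsilon)^{n'}\to0$, so Theorem \ref{upper} gives the upper bound. The lower bound is Theorem \ref{mid}(b) with $r=\lfloor n_*/4\rfloor$, which Condition \ref{c3} permits.

For (iii), use the smallest $r$ that satisfies the condition on $\kappa$ in Theorem \ref{mid}(a), and the largest $r$ that satisfies it in Theorem \ref{mid}(b). Both are $(a+o(1))n_*$. Part (iv) is Theorem \ref{mid}(a) with $r=O(\log d)$. \qed

\end{document}
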